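\documentclass[english]{smfart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\A{\mathcal A}
\def\Sol{\mathcal S}
\def\Hvec{\mathbf H}
\def\Lvec{\mathbf L}
\def\Vvec{\mathbf V}
\def\Tvec{\mathbf T}
\def\avec{\mathbf a}
\def\fvec{\mathbf f}
\def\rvec{\mathbf r}
\def\vvec{\mathbf v}
\def\wvec{\mathbf w}
\def\xvec{\mathbf x}
\def\yvec{\mathbf y}
\def\zvec{\mathbf z}
\def\phivec{\boldsymbol{\varphi}}
\DeclareMathOperator{\Ker}{Ker}

\title[Descent sequences in the least-squares approach]{About the convergence of descent sequences in the least-squares approach to controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
M\"unch and Pedregal approximate distributed null controls for the Stokes system by applying a gradient method to a quadratic functional which need not be coercive. Their main result states that the minimizing sequences so obtained converge strongly to a controlled trajectory. We give a short proof, valid for every such minimizing sequence, whatever its positive descent steps. We use the hypothesis on which their argument also rests: the admissible class contains at least one controlled trajectory. The proof comes down to one observation. A gradient step which does not increase the functional does not increase the part of it lying below any given spectral level. We also examine the hypothesis. In smooth domains, it is necessary for the conclusion and holds for divergence-free initial velocities in $\Hvec_0^1$, but it may fail for initial velocities which are only square-integrable.
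\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}\label{intro}

Let $\Omega$ be a bounded Lipschitz domain of $\mathbb R^N$, $N\in\{2,3\}$, with outward unit normal $\mathbf n$. We fix a non-empty open set $\omega\subset\Omega$, a time $T>0$ and a viscosity $\nu>0$, and we write $Q_T=\Omega\times(0,T)$, $q_T=\omega\times(0,T)$, $\Sigma_T=\partial\Omega\times(0,T)$. All spaces are real, and boldface is used for vector fields and their spaces.

We are concerned with the Stokes system
\begin{equation}\label{stokes}
\left\{
\begin{aligned}
&\yvec_t-\nu\Delta\yvec+\nabla\pi=\fvec\,1_\omega,\quad \nabla\cdot\yvec=0\quad\text{in }Q_T,\\
&\yvec=\mathbf 0\quad\text{on }\Sigma_T,\qquad \yvec(\cdot,0)=\yvec_0\quad\text{in }\Omega,
\end{aligned}
\right.
\end{equation}
for a velocity $\yvec$, a pressure $\pi$ and a control $\fvec$. Set
\begin{gather*}
\Hvec=\{\phivec\in\Lvec^2(\Omega):\ \nabla\cdot\phivec=0,\ \phivec\cdot\mathbf n=0\text{ on }\partial\Omega\},\\
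\Vvec=\{\phivec\in\Hvec_0^1(\Omega):\ \nabla\cdot\phivec=0\},\qquad
U=\Big\{\psi\in L^2(\Omega):\ \int_\Omega\psi\,d\xvec=0\Big\}.
\end{gather*}
Each pair $\yvec_0\in\Hvec$, $\fvec\in\Lvec^2(q_T)$ determines a unique weak solution $\yvec\in C([0,T];\Hvec)\cap L^2(0,T;\Vvec)$, and $\yvec_t\in L^2(0,T;\Vvec')$; see \cite[Chapter III]{Temam}. The system is \emph{null-controllable} at time $T$ if, for every $\yvec_0\in\Hvec$, some $\fvec\in\Lvec^2(q_T)$ gives
\begin{equation}\label{null}
\yvec(\cdot,T)=\mathbf 0\quad\text{in }\Omega.
\end{equation}
Carleman estimates yield the following result (see \cite{FI,Ima,FGIP}).

\begin{theorem}[Fursikov--Imanuvilov]\label{thFI}
If $\partial\Omega$ is smooth, then \eqref{stokes} is null-controllable at every time $T>0$.
\end{theorem}

To compute a control, M\"unch and Pedregal \cite{MP,MPnote} work in an affine space $\A$ of triplets $(\yvec,\pi,\fvec)$ which satisfy the initial, boundary and final conditions. On $\A$ they minimize a functional $E$, half the squared norm of the defect in the equations. Their main result \cite[Proposition 3.1]{MP} is that a minimizing sequence produced by the gradient method, with positive descent steps $\eta_k$, converges strongly to a controlled trajectory. Their argument takes one fact from the theory of the Stokes system:
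\begin{equation}\label{H}
\A\text{ contains at least one solution of \eqref{stokes}.}\tag{H}
\end{equation}
We take the same fact and no other. In \cite{MP}, \eqref{H} is regarded as known for all $\yvec_0\in\Hvec$, on account of null controllability and of the regularity of the pressure. We display it as a hypothesis because that regularity may fail when $\yvec_0\notin\Vvec$. No generality is lost: for a null-controllable system, $E$ has no minimizer when \eqref{H} fails, so that the conclusion fails too.

The difficulty is that $E$ need not be coercive, even modulo the directions in which it is constant. The proof in \cite{MP} bounds the continuous gradient flow and then appeals to strict convexity. In general, boundedness and strict convexity give only weak convergence of a minimizing sequence, as the canonical basis of $\ell^2$ shows for $x\mapsto\sum_n x_n^2/n^2$. A further argument is therefore needed.

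Such arguments exist in the literature on ill-posed equations. For a small constant step, the method is Landweber's iteration \cite{Landweber}, and convergence follows at once from the spectral theorem because every spectral component of the error is damped \cite[Chapter 6]{EHN}. That proof does not cover general descent steps: the optimal step, for instance, may amplify some components. Variable steps were studied in \cite{KN,MR}. A general treatment, which also covers nonlinear equations, rests on the Cauchy sequence argument of Hanke, Neubauer and Scherzer \cite{HNS,Scherzer}; related arguments use the symmetry of the functional \cite{Bruck,Kindermann}. The closest statement we know is due to Leit\~ao and Svaiter \cite[Theorems 3.3 and 3.4]{LS}. They assume that a relaxation parameter stays away from its critical value. They then quantify the decrease of the error, deduce that a weighted series of squared residuals converges, select indices with minimal residual, derive a Cauchy estimate, and identify the limit.

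We replace these stages by a single comparison. A gradient step multiplies the spectral distribution of $E$ by $(1-\eta_k\lambda)^2$, and this factor crosses the value $1$ only once on $(0,\infty)$. Hence, if the total mass does not increase, the mass of $(0,s]$ does not increase for any $s$. Dominated convergence then ends the proof. No bound or formula for the steps is used.

The ingredients are classical. The description of a gradient step as a transformation of measures goes back to Akaike \cite{Akaike} (see \cite{PWZ} for Hilbert spaces). Comparing two measures through the sign changes of their difference is the idea of the cut criterion of Karlin and Novikoff \cite{KaNo}. We claim no novelty for the convergence of the usual step rules. Our contribution is Lemma \ref{basic} and its proof, of which we know no earlier occurrence.

In Section \ref{sec2}, we recall the formulation of \cite{MP} and identify the critical points of $E$ without the unique continuation theorem used there. In Section \ref{sec3}, we prove the convergence result (Proposition \ref{convergence}). Section \ref{sec4}, on which the proof does not depend, discusses \eqref{H}. The steady Navier--Stokes problem, also considered in \cite{MP}, is not treated here.

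\section{The least-squares formulation}\label{sec2}

Let $X$ be the Hilbert space of triplets $u=(\yvec,\pi,\fvec)$ such that
\[
\yvec\in L^2(0,T;\Hvec_0^1(\Omega)),\quad \yvec_t\in L^2(0,T;\Hvec^{-1}(\Omega)),\quad \pi\in L^2(0,T;U),\quad \fvec\in\Lvec^2(q_T),
\]
where $\|u\|^2$ is the sum of the squares of these four norms. The map $u\mapsto\yvec$ is continuous from $X$ into $C([0,T];\Lvec^2(\Omega))$. Given $\yvec_0\in\Hvec$, we may thus define the closed affine space $\A$ and its direction $\A_0$ by
\[
\A=\{u\in X:\ \yvec(\cdot,0)=\yvec_0,\ \yvec(\cdot,T)=\mathbf 0\},\qquad
\A_0=\{u\in X:\ \yvec(\cdot,0)=\yvec(\cdot,T)=\mathbf 0\}.
\]

The residual $\rvec(u)=\yvec_t-\nu\Delta\yvec+\nabla\pi-\fvec\,1_\omega$ defines a bounded linear map from $X$ into $L^2(0,T;\Hvec^{-1}(\Omega))$. Let $Z$ be the space of fields in $\Hvec^1(Q_T)$ which vanish on $\Sigma_T$. The \emph{corrector} of $u$ is the element $\vvec\in Z$ such that
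\begin{equation}\label{corrector}
\iint_{Q_T}(\vvec_t\cdot\wvec_t+\nabla\vvec:\nabla\wvec)\,d\xvec\,dt
=-\int_0^T\langle\rvec(u),\wvec\rangle_{\Hvec^{-1},\Hvec_0^1}\,dt,\qquad\forall\,\wvec\in Z.
\end{equation}
By Poincar\'e's inequality, the left-hand side is a scalar product which makes $Z$ a Hilbert space. By the Riesz theorem, $\Tvec u=(\vvec,\nabla\cdot\yvec)$ is then a well-defined bounded linear operator from $X$ into $Y=Z\times L^2(Q_T)$. The extremal problem of \cite{MP} is
\begin{equation}\label{extremal}
\inf_{u\in\A}E(u),\qquad
E(u)=\frac12\iint_{Q_T}\big(|\vvec_t|^2+|\nabla\vvec|^2+|\nabla\cdot\yvec|^2\big)\,d\xvec\,dt=\frac12\|\Tvec u\|_Y^2.
\end{equation}
Since $Z$ contains all test functions, $\vvec=0$ if and only if $\rvec(u)=0$. Hence $\Sol=\A\cap\Ker\Tvec$ is the set of \emph{controlled trajectories}, that is, of solutions of \eqref{stokes}--\eqref{null} in $X$. Hypothesis \eqref{H} says that $\Sol\neq\emptyset$.

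Let $L:\A_0\to Y$ be the restriction of $\Tvec$, let $A=\Ker L$, and let $g(u)\in\A_0$ be the gradient of $E$ at $u\in\A$ for the scalar product of $\A_0$. If $\overline u\in\Sol$ and $e=u-\overline u$, then $e\in\A_0$ and $\Tvec u=Le$. Therefore
\begin{equation}\label{identities}
E(u)=\tfrac12\|Le\|^2,\qquad g(u)=L^*Le,\qquad \langle g(u),e\rangle=2E(u).
\end{equation}
This gives \cite[Proposition 2.1 and Remark 2.2]{MP} directly.

\begin{proposition}\label{critical}
Assume \eqref{H}. The controlled trajectories, the solutions of \eqref{extremal} and the critical points of $E$ on $\A$ are the same.
\end{proposition}

\begin{proof}
A zero of $E\geq0$ is a minimizer, and a minimizer is a critical point. A critical point is a zero of $E$ by the last identity in \eqref{identities}.
\end{proof}

\section{Convergence of descent sequences for $E$}\label{sec3}

Let $P_{A^\perp}$ be the orthogonal projection of $\A_0$ onto the orthogonal complement of $A$. We consider the sequence
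\begin{equation}\label{scheme}
u_0\in\A,\qquad u_{k+1}=u_k-\eta_k\,P_{A^\perp}\,g(u_k),\quad k\geq0,
\end{equation}
where each $\eta_k$ is a \emph{positive descent step}: $\eta_k>0$ and $E(u_{k+1})\leq E(u_k)$. The steps may depend on the iterates in any way. In \cite{MP}, $u_k$ is written $\mathbf s_\A+(\yvec^k,\pi^k,\fvec^k)$, with $\mathbf s_\A\in\A$ and $(\yvec^0,\pi^0,\fvec^0)\in A^\perp$ arbitrary; this amounts to an arbitrary $u_0\in\A$.

The first part of the next statement is \cite[Proposition 3.1]{MP}. The second part shows that the usual step rules do produce minimizing sequences.

\begin{proposition}\label{convergence}
Assume \eqref{H}. Let $(u_k)$ be given by \eqref{scheme} with positive descent steps, and let $\overline u$ be the controlled trajectory closest to $u_0$ in $X$.
\begin{enumerate}
\item[(i)] If $(u_k)$ is minimizing for $E$, then $\|u_k-\overline u\|$ is non-increasing and tends to $0$. Thus $(u_k)$ converges strongly to a solution of \eqref{extremal}.
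\item[(ii)] The sequence is minimizing whenever
\begin{equation}\label{decrease}
E(u_k)-E(u_{k+1})\geq c_k\|g(u_k)\|^2\quad\text{with}\quad c_k\geq0,\quad \sum_kc_k=\infty.
\end{equation}
This is the case for the optimal step, and for any constant step in $(0,2/\|L\|^2)$.
\end{enumerate}
\end{proposition}

We deduce it from the following abstract lemma.

\begin{lemma}\label{basic}
Let $L$ be a bounded linear operator between Hilbert spaces, let $e_0\in(\Ker L)^\perp$, and let $e_{k+1}=e_k-\eta_kL^*Le_k$ with $\eta_k>0$. If $\|Le_k\|$ is non-increasing, so is $\|e_k\|$. If, in addition, $\|Le_k\|\to0$, then $\|e_k\|\to0$.
\end{lemma}

We use the spectral theorem in the following form. Given a bounded self-adjoint operator $B\geq0$ and $e_0\in(\Ker B)^\perp$, there is a finite positive measure $\mu$ on $(0,\infty)$, carried by $(0,\|B\|]$, such that $\langle p(B)e_0,e_0\rangle=\int p\,d\mu$ for every real polynomial $p$.

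\begin{proof}[Proof of Lemma \ref{basic}]
Take $B=L^*L$, whose kernel is $\Ker L$. We have $e_k=p_k(B)e_0$ with $p_k(\lambda)=\prod_{i<k}(1-\eta_i\lambda)$. Put
\[
F_k(s)=\int_{(0,s]}\lambda\,p_k(\lambda)^2\,d\mu(\lambda),\qquad s>0.
\]
By the definition of $\mu$, Tonelli's theorem and the identity $\int_\lambda^\infty s^{-2}ds=1/\lambda$,
\begin{equation}\label{layers}
0\leq F_k(s)\leq F_k(\infty)=\|Le_k\|^2,\qquad \|e_k\|^2=\int_0^\infty F_k(s)\,\frac{ds}{s^2}.
\end{equation}

We claim that $F_{k+1}(s)\leq F_k(s)$ for all $s>0$. Passing from $k$ to $k+1$ multiplies the integrand $\lambda p_k^2$ by $(1-\eta_k\lambda)^2$. If $s\leq2/\eta_k$, this factor is at most $1$ on $(0,s]$, and the claim follows. If $s>2/\eta_k$, it is at least $1$ on $(s,\infty)$, so that
\[
\|Le_{k+1}\|^2-F_{k+1}(s)\geq\|Le_k\|^2-F_k(s),
\]
and the claim follows from $\|Le_{k+1}\|\leq\|Le_k\|$.

By the claim and \eqref{layers}, $\|e_k\|$ is non-increasing. If $\|Le_k\|\to0$, the functions $F_k(s)/s^2$ tend to $0$ pointwise and are dominated by the integrable function $F_0(s)/s^2$. Hence $\|e_k\|\to0$.
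\end{proof}

\begin{proof}[Proof of Proposition \ref{convergence}]
By \eqref{H}, $\Sol$ is a translate of the closed subspace $A$, and $\inf_\A E=0$. So $\overline u$ is well defined, and $e_k=u_k-\overline u$ satisfies $e_0\in A^\perp$. By \eqref{identities}, $g(u_k)=L^*Le_k$ already belongs to $A^\perp$, so that \eqref{scheme} reads $e_{k+1}=e_k-\eta_kL^*Le_k$. Since $\|Le_k\|^2=2E(u_k)$, Lemma \ref{basic} gives (i).

Under \eqref{decrease}, we have $\sum_kc_k\|g(u_k)\|^2\leq E(u_0)$, whence $\inf_k\|g(u_k)\|=0$. By \eqref{identities} and the first assertion of the lemma, $2E(u_k)\leq\|g(u_k)\|\,\|e_0\|$. The non-increasing sequence $E(u_k)$ therefore tends to $0$. Finally, with $g=g(u)$,
\[
E(u)-E(u-\eta g)=\eta\|g\|^2-\tfrac12\eta^2\|Lg\|^2\geq\eta\big(1-\tfrac12\eta\|L\|^2\big)\|g\|^2.
\]
This gives \eqref{decrease} for a constant step in $(0,2/\|L\|^2)$. It also gives it for the optimal step, which decreases $E$ at least as much as any other step.
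\end{proof}

\begin{remark}
The word ``minimizing'' cannot be removed from (i). Steps with $\|L\|^2\sum_k\eta_k\leq1/2$ are descent steps, but they give $\|u_k-u_0\|\leq\|e_0\|/2$, which is half the distance from $u_0$ to $\Sol$.
\end{remark}

\begin{remark}\label{general}
We have only used that $\Tvec$ is bounded and linear and that $\A$ is a closed affine space containing a zero of $\Tvec$. Proposition \ref{convergence} thus holds in the abstract setting of \cite[Lemma 3.2]{MP}. It is even enough that $E$ has a minimizer: \eqref{identities} and the proof remain valid with $E-\min E$ in place of $E$, and the set of minimizers in place of $\Sol$.
\end{remark}

\begin{remark}
The spectral theorem is only a convenience. Let $R=(I+\tau B)^{-1}$ with $\tau>0$, let $a=2/\eta_k$, and put $C=B-a(1+\tau a)R=(B-aI)(I+\tau aR)$. Then
\[
\langle Ce_{k+1},e_{k+1}\rangle-\langle Ce_k,e_k\rangle=\eta_k^2\,\big\langle B(B-aI)^2(I+\tau aR)e_k,e_k\big\rangle\geq0.
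\]
As $\langle Be_k,e_k\rangle$ does not increase, neither does $\langle Re_k,e_k\rangle$. Letting $\tau\to0$ gives the first assertion of Lemma \ref{basic}. Next, $I\leq R+\tau B$ gives $\|e_k\|^2\leq\langle Re_0,e_0\rangle+\tau\|Le_k\|^2$. Moreover $Re_0\to0$ as $\tau\to\infty$, since $\|R\|\leq1$, $\|RB\|\leq1/\tau$, and $e_0$ lies in the closure of the range of $B$. The second assertion follows.
\end{remark}

\section{About the hypothesis (H)}\label{sec4}

The space $X$ requires $\yvec_t\in L^2(0,T;\Hvec^{-1}(\Omega))$, whereas a weak solution is only known to satisfy $\yvec_t\in L^2(0,T;\Vvec')$. The difference lies in the pressure, whose lack of regularity is a known phenomenon \cite{HW,Simon}. Its consequences for \eqref{H} are as follows.

\begin{proposition}\label{hyp}
Assume that \eqref{stokes} is null-controllable at time $T$, as is the case when $\partial\Omega$ is smooth.
\begin{enumerate}
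\item[(i)] If $\yvec_0\in\Vvec$, then \eqref{H} holds.
\item[(ii)] For every $\yvec_0\in\Hvec$, $\inf_\A E=0$. Hence \eqref{extremal} has a solution if and only if \eqref{H} holds.
\item[(iii)] If $\Omega$ is the unit disc, there exists $\yvec_0\in\Hvec$ for which \eqref{H} fails.
\end{enumerate}
\end{proposition}

\begin{proof}
We use two standard facts, valid in bounded Lipschitz domains.
\begin{enumerate}
\item[(a)] A weak solution with initial datum in $\Vvec$ and force in $\Lvec^2(Q_T)$ satisfies $\yvec_t\in\Lvec^2(Q_T)$. This follows by testing the Galerkin equations with the time derivative.
\item[(b)] The gradient is an isomorphism from $U$ onto the space of elements of $\Hvec^{-1}(\Omega)$ which vanish on $\Vvec$; see \cite[Chapter I, \S2]{GR}.
\end{enumerate}

(i) Let $\fvec$ be a null control and $\yvec$ the weak solution. By (a), $\fvec\,1_\omega-\yvec_t+\nu\Delta\yvec$ belongs to $L^2(0,T;\Hvec^{-1}(\Omega))$, and it vanishes on $\Vvec$ for almost every $t$. By (b), it equals $\nabla\pi$ with $\pi\in L^2(0,T;U)$. Thus $(\yvec,\pi,\fvec)\in\Sol$.

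(ii) Let $\avec\in\Vvec$, and let $u_\avec\in X$ be a controlled trajectory starting from $\avec$, given by (i). Let $\wvec$ be the product of $1-t/T$ and the solution of the Dirichlet heat equation with initial datum $\yvec_0-\avec$. Then $u=u_\avec+(\wvec,0,\mathbf 0)$ belongs to $\A$, and the energy estimate for the heat equation gives
\[
E(u)=\tfrac12\|\Tvec(\wvec,0,\mathbf 0)\|^2\leq C\|\yvec_0-\avec\|^2_{\Lvec^2(\Omega)}.
\]
We conclude by the density of $\Vvec$ in $\Hvec$.

(iii) We use classical Stokes eigenfunctions of the disc. Let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_2$. Recall that $J_1(j_n)\neq0$, that $j_n/n$ has a finite positive limit, and that
\[
xJ_1'(x)-J_1(x)=-xJ_2(x),\qquad \int_0^1J_1(xr)^2\,r\,dr=\tfrac12\big(J_1(x)^2-J_0(x)J_2(x)\big).
\]
In polar coordinates, put
\[
\psi_n=\Big(\frac{J_1(j_nr)}{J_1(j_n)}-r\Big)\cos\theta,\qquad \phivec_n=(-\partial_2\psi_n,\partial_1\psi_n).
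\]
By the first identity, $\psi_n=\partial_r\psi_n=0$ at $r=1$, so that $\phivec_n\in\Vvec$. From $-\Delta\psi_n=j_n^2(\psi_n+x_1)$ we get
\begin{equation}\label{eigen}
-\Delta\phivec_n=j_n^2(\phivec_n+\nabla x_2).
\end{equation}
The $\phivec_n$ are thus Stokes eigenfunctions with distinct eigenvalues $j_n^2$, and they are orthogonal in $\Hvec$. With norms in $L^2(\Omega)$, the second identity gives
\[
j_n^2\|\phivec_n\|^2=\|\nabla\phivec_n\|^2=\|\Delta\psi_n\|^2=\tfrac12|\Omega|\,j_n^4.
\]
Hence $\yvec_0=\sum_nj_n^{-2}\phivec_n$ belongs to $\Hvec$. The uncontrolled weak solution is $\zvec=\sum_nj_n^{-2}\exp(-\nu j_n^2t)\,\phivec_n$, and by \eqref{eigen},
\[
\zvec_t-\nu\Delta\zvec=\nu\,\sigma(t)\,\nabla x_2,\qquad \sigma(t)=\sum_n\exp(-\nu j_n^2t).
\]
Keeping the terms with $n\leq t^{-1/2}$, we find $\sigma(t)\geq c\,t^{-1/2}$ on $(0,1]$ for some $c>0$, so that $\sigma\notin L^2(0,T)$. As $\Delta\zvec$ belongs to $L^2(0,T;\Hvec^{-1}(\Omega))$, $\zvec_t$ does not.

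Suppose now that $(\yvec,\pi,\fvec)\in\Sol$. Then $\yvec-\zvec$ is the weak solution with zero initial datum and force $\fvec\,1_\omega$, and (a) gives $(\yvec-\zvec)_t\in\Lvec^2(Q_T)$. It follows that $\zvec_t\in L^2(0,T;\Hvec^{-1}(\Omega))$, a contradiction.
\end{proof}

By (ii) and (iii), the statement of \cite[Proposition 3.1]{MP} is not true for every $\yvec_0\in\Hvec$. Proposition \ref{convergence} and Remark \ref{general} establish it whenever \eqref{extremal} has a solution, that is, whenever it can be true.

\begin{remark}
For a null-controllable system, all data $\yvec_0\in\Hvec$ can be handled by eliminating the pressure. Let $X$ be the space of pairs $(\yvec,\fvec)$ with $\yvec\in L^2(0,T;\Vvec)$, $\yvec_t\in L^2(0,T;\Vvec')$ and $\fvec\in\Lvec^2(q_T)$. Define $\A$ by the same conditions at $t=0$ and $t=T$, and let $\Tvec(\yvec,\fvec)=\yvec_t-\nu\Delta\yvec-\fvec\,1_\omega$, viewed in $Y=L^2(0,T;\Vvec')$. Every null-controlled weak solution is then a zero of $\Tvec$ in $\A$. By Remark \ref{general}, Proposition \ref{convergence} applies to this modified functional.
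\end{remark}

\end{document}
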